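# Optimal Mondrian Confidence Machines and the Price of p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondrian Confidence Machine (MCM) with labels as types outputs a p-value for each of $K$ labels, and it is well-calibrated whichever significance levels are attached to the labels. We ask how few uncertain (multi-label) predictions it can make in the long run, when the examples are i.i.d. and every label has positive probability. If the levels are fixed in advance, some MCM is optimal for all distributions. For $K=2$ one MCM is optimal at all levels. For $K\ge3$ this is impossible for any well-calibrated predictor whose regions are nested in the levels.

We measure the price by the factor by which the levels must be relaxed to come within $\varepsilon$ of the optimal frequency, in the worst case over distributions and levels. For $K\ge3$ and $\varepsilon\to0$ this factor is of order $K/\varepsilon$. For fixed $\varepsilon\in(0,1)$ and $K\to\infty$ it is $K^{1-o(1)}$, and yet it is $o(K)$. The lower bound comes from graphs of Ruzsa–Szemerédi type. The upper bound comes from new p-values built with Szemerédi's regularity lemma.

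## 1 Introduction

This paper is about asymmetric classification with confidence. Each label $y$ has its own significance level $\delta_y$, and an on-line algorithm must output a set of labels for each new object. Vovk, Lindsay, Nouretdinov and Gammerman [15] ask two things of such an algorithm:

- among the examples labelled $y$, its long-run frequency of errors should not exceed $\delta_y$;
- subject to this, it should make as few *uncertain* predictions (sets with two or more labels) as possible.

They also require the predictions to shrink as the levels grow. Their Mondrian Confidence Machine (MCM) meets the first requirement in a strong sense. They study the second only experimentally. It matters whenever uncertain cases have to be passed to a human, as in classification with a reject option [6].

With a single significance level there is a complete answer. Vovk [13] constructed one machine that makes asymptotically the smallest number of uncertain predictions, for every distribution and at every level. Recent work on this criterion [16] also has a single coverage constraint. With one level per label, Lei [7] solved the case of two labels by likelihood ratios. For more labels, likelihood ratios are known to minimize the expected *size* of the prediction [3, 10, 14]. We know of no corresponding result for the number of uncertain predictions.

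We answer the question for i.i.d. examples with $K$ labels, all of positive probability. The answer has three parts.

- For levels fixed in advance, there is an MCM that is asymptotically optimal for every distribution (§3).
- One MCM can be optimal at all levels only when $K=2$. For $K\ge3$, the only monotone losses on label sets that allow this are the additive ones (§4.1).
- Our main result is the price of serving all levels at once (§§4.2–4.3). For large $K$ there is a distribution that defeats every well-calibrated nested predictor. At some levels the predictor is almost always uncertain, although a rule held to levels $K^{1-o(1)}$ times smaller is almost always certain. On the other hand, for any fixed tolerance, a suitable MCM needs a factor of only $o(K)$. Likelihood-ratio p-values do not achieve this.

The main proofs borrow from extremal graph theory. Graphs made of large induced matchings go back to Ruzsa and Szemerédi [9]. Ours is an unbalanced variant of the lattice constructions in [1, 4]. Goel, Kapralov and Khanna [5] used such graphs to show that it is hard to choose edges before knowing which matching will be needed. Assadi, Behnezhad, Khanna and Li [2] used the regularity lemma to obtain an upper bound for that problem. We adapt both ideas to p-values.

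Our efficiency results are asymptotic, and the negative ones are worst-case statements. The proofs are in the appendix.

## 2 Optimal type-wise region predictors

Examples $(x_n,y_n)$, $n=1,2,\dots$, are drawn independently from a distribution $P$ on $\mathbf X\times\mathbf Y$. The σ-algebra on $\mathbf X$ is countably generated, and $\mathbf Y$ has $K\ge2$ elements. *We consider only distributions that give every label positive probability.* The type of an example is its label.

At trial $n$ a *region predictor* sees the earlier examples and $x_n$. It may also use random numbers independent of the data. For each $\delta\in(0,1)^{\mathbf Y}$ it outputs a set $\Gamma_\delta\subseteq\mathbf Y$. As in [15], it must be consistent:
$$\delta\ge\delta'\ \Longrightarrow\ \Gamma_\delta\subseteq\Gamma_{\delta'},\tag{1}$$
where vectors are compared componentwise.

Let $\mathrm{Num}^y_n$ count the first $n$ trials that have label $y$, and let $\mathrm{Err}^y_n(\delta)$ count those of them at which $y\notin\Gamma_\delta$. The predictor is *type-wise well-calibrated* under $P$ if, for all $\delta$ and $y$,
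$$\limsup_n \mathrm{Err}^y_n(\delta)/\mathrm{Num}^y_n\le\delta_y\quad\text{a.s.}$$

An MCM tries each label $y$ in the role of $y_n$. It computes strangeness values $\alpha_1,\dots,\alpha_n$ by a map that commutes with permutations of equally labelled examples. It includes $y$ in $\Gamma_\delta$ when
$$\frac{\#\{i\le n:y_i=y,\ \alpha_i>\alpha_n\}+\tau_n\#\{i\le n:y_i=y,\ \alpha_i=\alpha_n\}}{\#\{i\le n:y_i=y\}}>\delta_y,\tag{2}$$
where $\tau_n$ is uniform on $[0,1]$. Following [13], we let the machine attach another independent uniform number $\theta_n$ to each object.

By Theorem 1 and Corollary 1 of [15], the probability that an MCM errs at trial $n$, given $y_1,\dots,y_n$ and its earlier errors, is $\delta_{y_n}$, and every MCM is type-wise well-calibrated. All machines constructed below have these properties.

A *loss* is a function $\ell:2^{\mathbf Y}\to[0,1]$ with $\ell(A)\le\ell(B)$ whenever $A\subseteq B$. Our main example is
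$$\mathrm{unc}(A):=\mathbf 1\{|A|>1\}.$$
A loss may also reward empty predictions, by charging less for them than for singletons. We write $\mathrm{Loss}_n(\delta)$ for the total loss of $\Gamma_\delta$ over the first $n$ trials.

The benchmark knows both $P$ and $\delta$. A *rule* is a Markov kernel that draws a set $R\subseteq\mathbf Y$ given the object. Its *error on $y$* is the probability that $y\notin R$ given that the label is $y$. For $\delta\in[0,1]^{\mathbf Y}$ put
$$S_P(\delta):=\inf\{\mathbb E\,\ell(R):\ \text{the error on each } y\text{ is at most }\delta_y\}.$$
Replacing $R$ by $\mathbf Y$ with probability $1-\lambda$ multiplies all errors by $\lambda$. Hence
$$S_P(\lambda\delta)\le S_P(\delta)+1-\lambda,\qquad \lambda\in[0,1].\tag{3}$$

Let $c\ge1$ and $\varepsilon\ge0$. A predictor is *$(c,\varepsilon)$-optimal at $\delta$* under $P$ if
$$\limsup_n \mathrm{Loss}_n(\delta)/n\le S_P(\delta/c)+\varepsilon\quad\text{a.s.}$$
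Thus it is allowed $c$ times more errors than the benchmark. It is *$(c,\varepsilon)$-universal* if this holds for all $P$ and all $\delta\in(0,1)^{\mathbf Y}$.

We call $(c,\varepsilon)$ *unattainable* if, for some $P$ with a finite object space, no predictor that is type-wise well-calibrated under $P$ is $(c,\varepsilon)$-optimal at all $\delta$. This covers predictors designed for that particular $P$. An unattainable pair remains so when $c$ or $\varepsilon$ is decreased.

## 3 Mondrian Confidence Machines from systems of p-values

Let $Q$ be a distribution on $A\times\mathbf Y$ with $A$ finite, and let $\theta$ be an independent uniform number. A *system of p-values* for $Q$ is a measurable function $\pi:A\times[0,1]\times\mathbf Y\to[0,1]$ such that
$$Q\bigl(\pi(x,\theta,y)\le t\mid\text{label }y\bigr)\le t\qquad\text{for all }y\in\mathbf Y,\ t\in[0,1].$$
Its *region* at $\delta$ is $\{y:\pi(x,\theta,y)>\delta_y\}$. Let $L_Q(\pi,\delta)$ be the expected loss of this region.

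Suppose that a system $\pi^Q$ has been chosen for every such $Q$ with positive rational probabilities. We turn this choice into an MCM. Fix increasingly fine partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathbf X$ that generate its σ-algebra, with $|\mathcal A_j|\le j$. Given $n$ examples, where $2^{j-1}\le n<2^j$, proceed as follows.

1. For each $a\in\mathcal A_j$ and $y\in\mathbf Y$, find the number $N(a,y)$ of examples in $a\times\{y\}$.
2. Replace $N(a,y)$ by the smallest larger integer whose sum with $n$ is divisible by $w:=2^{\lceil j/2\rceil}$.
3. Normalize these integers to obtain a distribution $Q$ on $\mathcal A_j\times\mathbf Y$.
4. Set $\alpha_i:=-\pi^Q(a_i,\theta_i,y_i)$, where $a_i$ is the cell containing $x_i$.

The procedure treats the examples symmetrically, so it defines an MCM. The rounding ensures that, at most trials, $Q$ does not depend on the label being tried.

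**Proposition 1** *Let $\delta\in(0,1)^{\mathbf Y}$. Suppose that, for all $Q$ and all $\lambda\in(0,1)$,*
$$L_Q(\pi^Q,\lambda\delta)\le S_Q(\delta/c)+\varepsilon+1-\lambda.\tag{4}$$
*Then this MCM is $(c,\varepsilon)$-optimal at $\delta$ under every $P$. In particular, by (3), it is $(c,\varepsilon)$-universal if $L_Q(\pi^Q,\delta)\le S_Q(\delta/c)+\varepsilon$ for all $Q$ and all $\delta\in(0,1)^{\mathbf Y}$.*

A general predictor may let its decision about $y$ depend on the levels of the other labels. The next proposition shows that, because of (1), it gains nothing by doing so. For a single level, a related universality property of p-values appears in [8].

**Proposition 2** *Let $\mathbf X$ and $\Delta\subseteq(0,1)^{\mathbf Y}$ be finite. Suppose a predictor is type-wise well-calibrated under $P$ and $(c,\varepsilon)$-optimal at each $\delta\in\Delta$. Then some system $\pi$ for $P$ satisfies*
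$$L_P(\pi,\delta)\le S_P(\delta/c)+\varepsilon\qquad\text{for all }\delta\in\Delta.$$
*If the predictor is $(c,\varepsilon)$-optimal at all $\delta\in(0,1)^{\mathbf Y}$, the conclusion holds for every finite $\Delta\subseteq[0,1]^{\mathbf Y}$.*

When the levels are known in advance, the strong calibration of MCM costs nothing in the long run.

**Theorem 1** *For every loss and every $\delta\in(0,1)^{\mathbf Y}$ there is an MCM such that, under every $P$,*
$$\mathrm{Loss}_n(\delta)/n\to S_P(\delta)\quad\text{a.s.}$$
*Every predictor that is type-wise well-calibrated under $P$ satisfies $\liminf_n\mathrm{Loss}_n(\delta)/n\ge S_P(\delta)$ a.s.*

## 4 All significance levels at once

The strangeness measure in Theorem 1 depends on $\delta$. The purpose of reporting p-values, however, is to let each user choose her own levels. We now ask for one machine that serves all users.

Write $\mu$ for the marginal distribution of the object under $Q$, and put
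$$r_y(x):=Q(x\mid y)/\mu(x).$$
The *Neyman–Pearson p-values* exclude $y$ first at the objects where $r_y$ is smallest.

### 4.1 Exact optimality

A loss is *additive* if $\ell(A)=\ell(\emptyset)+\sum_{y\in A}a_y$ for some numbers $a_y$. An example is $|A|/K$.

**Theorem 2** *The MCM built from the Neyman–Pearson p-values is $(1,0)$-universal if the loss is additive, or if $\mathbf Y=\{1,2\}$ and*
$$\ell(\{1\})+\ell(\{2\})\le\ell(\emptyset)+\ell(\{1,2\}).$$
*For every other loss, $(1,0)$ is unattainable.*

So for uncertain predictions the theorem of [13] extends to two labels and no further.

### 4.2 Small tolerance

**Theorem 3** *There is an MCM that is $(c,K/c)$-universal for every loss and every $c\ge1$. For the loss* unc, *the pair $(c,K/(200c))$ is unattainable whenever $K\ge3$ and $c\ge2^K$.*

In particular, with three or more labels no finite relaxation of the levels removes the excess of uncertain predictions altogether.

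### 4.3 Many labels

Theorem 3 suggests that the factor needed for a fixed tolerance is linear in $K$. Our main result says that the exponent is indeed 1, but the growth is sublinear.

**Theorem 4** *Let the loss be* unc.

*(a) There are a constant $C$ and numbers $\eta_K\to0$ such that, for all sufficiently large $K$ and all integers $m\ge1$, the pair*
$$\Bigl(m\,K^{1-C/\ln\ln K},\ \frac{1-\eta_K}{m}\Bigr)$$
*is unattainable. For $m=1$, optimality fails at a vector $\delta$ whose components take only two values.*

*(b) For all $\gamma,\varepsilon>0$ and all sufficiently large $K$, there is a $(\gamma K,\varepsilon)$-universal MCM. How large $K$ must be depends only on $\gamma$ and $\varepsilon$.*

Let $c(K,\varepsilon)$ be the infimum of the $c$ for which every object space admits an MCM that is $(c,\varepsilon)$-universal for unc. Theorems 2–4 give the following. (For the last claim take $m=\lfloor1/(2\varepsilon)\rfloor$.)

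**Corollary 1**

- *$c(2,\varepsilon)=1$ for all $\varepsilon\ge0$.*
- *If $K\ge3$ and $0<\varepsilon\le K2^{-K}/200$, then $K/(200\varepsilon)\le c(K,\varepsilon)\le K/\varepsilon$.*
- *For fixed $\varepsilon\in(0,1)$ and $K\to\infty$, both $c(K,\varepsilon)=K^{1-o(1)}$ and $c(K,\varepsilon)=o(K)$.*
- *As $K\to\infty$, $c(K,\varepsilon)=K^{1-o(1)}/\varepsilon$ uniformly in $\varepsilon\in(0,1/4]$.*

The hard distributions describe screening. Label 0 means "healthy" and the other labels are rare diseases. A patient is cleared only when every disease is excluded. Each disease should therefore spend its allowance of errors on patients for whom the other diseases can be excluded too. Which patients these are depends on the other levels, and a p-value does not know them.

The same setting shows why part (b) needs new p-values. Let label 0 have probability close to 1, let there be $k=K-1$ diseases, and let $\eta$ and $\rho$ be small.

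- A healthy patient has object $u_0$ with probability $\eta$, and each of $u_1,\dots,u_k$ with probability $(1-\eta)/k$.
- Disease $y$ produces $u_0$ with probability $\rho\eta$, $u_y$ with probability $2\rho/k$, and otherwise a further object $*$.

At the common level $\rho\eta$, the Neyman–Pearson p-values spend the whole allowance of $y$ on $u_0$. They keep $y$ at $u_y$, and so they are uncertain with probability about $1-\eta$. The rule that outputs $\{0\}$ at $u_1,\dots,u_k$ and $\mathbf Y$ elsewhere is uncertain with probability about $\eta$. Its errors are smaller by a factor of $\eta k/2$.

## 5 Conclusion

When the aim is to make certain predictions and there are at least three labels, there is a real advantage in choosing the strangeness measure after the significance levels. MCM is then asymptotically optimal. A single list of p-values meant for all levels can cost a factor almost linear in the number of labels.

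Several questions remain. For fixed $\varepsilon$ we have not located the price between $K^{1-C/\ln\ln K}$ and $o(K)$. The machine in Theorem 4(b) is not practical, since the regularity lemma takes effect only for enormous $K$. Our lower bounds use very unequal levels. Finally, [15] uses empty predictions as a strict tie-breaker, whereas we treat them only through a fixed weight in the loss.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

Let $j$ and $w$ be the parameters used at trial $n$. Let $P_n$ be the image of $P$ on $\mathcal A_j\times\mathbf Y$. Let $Q_n$ be the result of steps 2–3, with the same $n$ and $w$, applied to the counts $N_{n-1}(a,y)$ of the first $n-1$ examples.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all the at most $jK$ empirical frequencies are eventually within $n^{-1/3}$ of their probabilities. Rounding changes each count by at most $w=O(\sqrt n)$. Hence the total variation distance $d_n$ between $Q_n$ and $P_n$ tends to 0 a.s.

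*Most trials are stable.* Call trial $n$ *stable* if none of the numbers $N_{n-1}(a,y)+n+1$ is divisible by $w$. At a stable trial the machine uses $Q=Q_n$, whatever the new example is. For fixed $j$, $a$ and $y$, these numbers increase strictly with $n$ and are less than $2^{j+1}$. So at most $jK2^{j+1}/w$ trials with a given $j$ are unstable. This makes $o(n)$ unstable trials among the first $n$.

*The machine's p-values are almost as small as $\pi^{Q_n}$.* There are at most $n^{jK}$ possible values of $Q_n$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each of them and to each label. Almost surely, for all large $n$ and all $y$ and $t$,
$$\frac{\#\{i<n:y_i=y,\ \pi^{Q_n}(a_i,\theta_i,y)\le t\}}{n-1}\le P_n(\text{label }y,\ \pi^{Q_n}\le t)+n^{-1/3}\le tP(y)+2d_n+n^{-1/3}.$$
So at stable trials the left side of (2) is at most $\pi^{Q_n}(a_n,\theta_n,y)+o(1)$.

Fix $\lambda<1$. At all late stable trials, $\Gamma_\delta$ is contained in the region of $\pi^{Q_n}$ at $\lambda\delta$. Given the past, the expected loss of that region is at most $L_{Q_n}(\pi^{Q_n},\lambda\delta)+d_n$. The strong law for bounded martingale differences and (4) now give
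$$\limsup_n\mathrm{Loss}_n(\delta)/n\le\limsup_nS_{Q_n}(\delta/c)+\varepsilon+1-\lambda\quad\text{a.s.}$$

*Comparison of the benchmarks.* Take a rule whose errors under $P$ are at most $\delta/c$. Average its kernel over the cells of $\mathcal A_j$. The averaged kernels converge to the original one in $L^1$, by martingale convergence. So under $Q_n$ their errors are at most $\delta/c+o(1)$, and their expected losses converge to that of the original rule. Mixing with $\mathbf Y$, as in (3), removes the excess error at a cost of $o(1)$. Hence $\limsup_nS_{Q_n}(\delta/c)\le S_P(\delta/c)$. It remains to let $\lambda\to1$ along a sequence. ∎

### A.2 Proof of Proposition 2

Let $\Delta^*$ be the closure of $\Delta$ under componentwise maxima. A *table* is a family of sets $T_\delta(x)\subseteq\mathbf Y$, for $\delta\in\Delta^*$ and $x\in\mathbf X$, that satisfies (1). There are finitely many tables.

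At trial $i$, the earlier examples and the random numbers determine a table, which is independent of $(x_i,y_i)$. Average its distribution over $i\le n$, and take a limit point as $n\to\infty$. By Fatou's lemma for bounded variables, a table drawn from this limit satisfies
$$P(y\notin T_\delta(x)\mid\text{label }y)\le\delta_y\quad(\delta\in\Delta^*),\qquad \mathbb E\,\ell(T_\delta(x))\le S_P(\delta/c)+\varepsilon\quad(\delta\in\Delta).\tag{5}$$

In the case $\Delta\subseteq[0,1]^{\mathbf Y}$, first apply this argument to the image of $\Delta$ under the componentwise map $t\mapsto\eta+(1-2\eta)t$, which preserves order and maxima. Then take a limit point as $\eta\to0$. The function $S_P$ is the value of a finite linear program and so is continuous on $[0,1]^{\mathbf Y}$. Thus (5) holds again.

Generate the table from $\theta$, and put
$$\pi(x,\theta,y):=\min\bigl(\{1\}\cup\{\delta_y:\delta\in\Delta,\ y\notin T_\delta(x)\}\bigr).$$
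The region of $\pi$ at $\delta\in\Delta$ is contained in $T_\delta(x)$, so its loss satisfies the required bound.

To see that $\pi$ is a system, fix $y$ and $t<1$. If no $\delta\in\Delta$ has $\delta_y\le t$, then $\pi(x,\theta,y)>t$ always. Otherwise let $\delta^*\in\Delta^*$ be the maximum of all such $\delta$. By (1), $\pi(x,\theta,y)\le t$ implies $y\notin T_{\delta^*}(x)$. Given label $y$, this event has probability at most $\delta^*_y\le t$. ∎

### A.3 Proof of Theorem 1

Given $Q$, take a rule $R$ that attains $S_Q(\delta)$. Use $\theta$ to generate $R$ and an independent uniform number $\xi$. Put $\pi^Q:=\delta_y\xi$ if $y\notin R$, and $\pi^Q:=1$ otherwise.

For $t<1$, the probability of $\pi^Q\le t$ given label $y$ is at most $\delta_y\min(1,t/\delta_y)\le t$. So $\pi^Q$ is a system. Its region at $\lambda\delta$ is $R$ whenever $\xi\le\lambda$. Hence (4) holds with $c=1$ and $\varepsilon=0$, and Proposition 1 gives $\limsup_n\mathrm{Loss}_n(\delta)/n\le S_P(\delta)$.

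Now take any type-wise well-calibrated predictor. Given the past, it uses some rule at trial $i$. Let $\bar R_n$ be the uniform mixture of the first $n$ such rules. By the martingale strong law, almost surely the errors of $\bar R_n$ are at most $\delta+o(1)$, and its expected loss is $\mathrm{Loss}_n(\delta)/n+o(1)$. Mixing with $\mathbf Y$ gives $S_P(\delta)\le\mathrm{Loss}_n(\delta)/n+o(1)$. This also applies to the MCM just constructed. ∎

### A.4 Proof of Theorem 2

*The positive cases.* For each $y$, order the pairs $(x,\theta)$ by $r_y(x)$, breaking ties by $\theta$. When $K=2$, break ties for label 2 by $1-\theta$, so that the two orders are opposite. Let $\pi^Q(x,\theta,y)$ be the probability, given label $y$, of the pairs not later than $(x,\theta)$.

By the Neyman–Pearson lemma, the set $E_y:=\{\pi^Q(\cdot,\cdot,y)\le\delta_y\}$ maximizes the $\mu$-probability of excluding $y$, subject to an error of at most $\delta_y$. So $L_Q(\pi^Q,\delta)=S_Q(\delta)$ for additive losses.

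Let $K=2$. Denote by $g_1$, $g_2$ and $g_{12}$ the reductions in loss from excluding label 1, label 2, and both. Put $\kappa:=g_1+g_2-g_{12}$. The hypothesis says that $\kappa\ge0$, and monotonicity gives $\kappa\le\min(g_1,g_2)$. The expected reduction is
$$(g_1-\kappa)\mu(E_1)+(g_2-\kappa)\mu(E_2)+\kappa\,\mu(E_1\cup E_2).$$
Since the orders are opposite, $\mu(E_1\cup E_2)=\min(1,\mu(E_1)+\mu(E_2))$. So all three terms are maximal. In both cases Proposition 1 finishes the proof.

*The other cases.* A loss whose second differences all vanish is additive. So there are two labels, say 1 and 2, and a set $B\subseteq\mathbf Y\setminus\{1,2\}$ with $\kappa\ne0$, where the reductions are now measured from $\ell(B\cup\{1,2\})$. If $\kappa>0$, then $K\ge3$.

We use two equally likely objects $a$ and $b$, with all conditional probabilities positive. Give level 0 to the labels in $B$ and level 1 to those outside $B\cup\{1,2\}$. A system then almost surely keeps the former and excludes the latter. Let $q<1/2$ and $\rho:=q/(1-q)$. By Proposition 2, it suffices to show that no system is optimal at all $(\delta_1,\delta_2)\in\{0,q,1\}^2$.

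Suppose $\kappa>0$, so that $g_1,g_2>0$. Let $P(a\mid1)=P(a\mid2)=q$, and let $P(a\mid y)=1-q$ for the other labels. Give $\{1,2\}$ total probability $1/2$. Optimality at $(q,0)$ forces label 1, at level $q$, to be excluded exactly at $a$. Optimality at $(0,q)$ forces the same for label 2. The reduction at $(q,q)$ is then $g_{12}/2$. But a rule may exclude 1 at $a$, and exclude 2 at $b$ with probability $\rho$. This gains $(g_1+\rho g_2)/2$, which is larger when $q$ is close to $1/2$.

Suppose $\kappa<0$, so that $g_{12}>\max(g_1,g_2)$. Let $P(1)=P(2)$ and $P(a\mid1)=P(b\mid2)=q$, and let $P(a\mid y)=1/2$ for the other labels. Optimality at $(q,1)$ and $(1,q)$ forces 1 to be excluded exactly at $a$, and 2 exactly at $b$. The reduction at $(q,q)$ is then $(g_1+g_2)/2$. Excluding both labels at $a$ with probability $\rho$ gains $\rho g_{12}/2$, which is larger when $q$ is close to $1/2$. ∎

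### A.5 From induced matchings to hard distributions

A matching in a graph is *induced* if the graph has no other edges between the vertices that the matching covers.

**Lemma 1** *Let $M_1,\dots,M_h$ be edge-disjoint induced matchings in a bipartite graph with sides $U$ and $V$. Let $U_j\subseteq U$ be the set covered by $M_j$. Let $C_1,\dots,C_q$ be subsets of $U$, where $q\ge0$. Let $B_j$ be the intersection of those of them that contain $U_j$, with $B_j=U$ if there are none. Suppose that*
$$|U_j|-|B_j\setminus U_j|\ge g\quad\text{for all }j,\qquad K\ge|V|+q+3.$$
*Then, for the loss* unc *and any integer $m\ge1$, the pair $(c,\varepsilon)$ is unattainable whenever*
$$\varepsilon<\frac1{m|U|}\Bigl(g-\frac{c|V|}{mh}\Bigr).\tag{6}$$
*If $m=1$ and $q=0$, optimality fails at a vector $\delta$ with at most two distinct components.*

**Proof** *The distribution.* The objects are the elements of $W:=U\times\{0,\dots,m-1\}$ and one more object $*$. The labels are 0, the elements of $V$, the sets $C_1,\dots,C_q$, two labels $+$ and $-$, and spare labels bringing the total to $K$.

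Let $\Lambda$ be large. Each label $y\ne0$ has a weight function $w_y$ on $W$. For each pair $(j,i)$, with $1\le j\le h$ and $0\le i<m$, each label has a budget $b_y$.

| label $y$ | $w_y(u,i')$ | budget $b_y$ for $(j,i)$ |
|---|---|---|
| $v\in V$ | $\mathbf 1\{u\text{ adjacent to }v\}$ | $1$ if $M_j$ covers $v$, otherwise $\lvert W\rvert$ |
| $C_l$ | $\mathbf 1\{u\notin C_l\}$ | $1/\Lambda$ if $U_j\subseteq C_l$, otherwise $\lvert W\rvert$ |
| $\pm$ | $\Lambda^{\pm i'}$ | $\lvert U\rvert\Lambda^{\pm i}$ |
| spare | $0$ | $\lvert W\rvert$ |
| $0$ | none | $\lvert W\rvert$ |

Label 0 has probability $1-\eta$, and given this label the object is uniform on $W$. The other labels share the probability $\eta$ equally. Given $y\ne0$, an object $x\in W$ has probability $\rho w_y(x)$, and the rest goes to $*$.

The levels for $(j,i)$ are $\delta_y:=c\rho b_y$. Take $\rho$ so small that these distributions exist and all levels are at most $\eta$. If $m=1$ and $q=0$, the only budgets are $1$ and $|U|$.

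*The benchmark.* Consider the rule that outputs $\{0\}$ on $U_j\times\{i\}$ and $\mathbf Y$ elsewhere. A label covered by $M_j$ has exactly one neighbour in $U_j$, because $M_j$ is induced. The other labels are clearly within their budgets. So the error on each $y$ is at most $\rho b_y$, and
$$1-S_P(\delta/c)\ge|U_j|/|W|-\eta.\tag{7}$$

*An arbitrary system.* Let $\pi$ be a system for $P$. Let $\varphi(x)$ be the probability, over $\theta$, that its region at $x$ is $\{0\}$ at the levels for $(j,i)$. A region with at most one element either equals $\{0\}$ or omits 0. Therefore
$$1-L_P(\pi,\delta)\le2\eta+\frac1{|W|}\sum_{x\in W}\varphi(x).\tag{8}$$

Since $\pi$ is a system, $\sum_xw_y(x)\varphi(x)\le cb_y$ for all $y\ne0$. The labels $\pm$ show that the objects $(u,i')$ with $i'\ne i$ contribute at most $2c|U|/\Lambda$ to the sum in (8). The labels $C_l$ show that the objects with $u\notin B_j$ contribute at most $cq/\Lambda$. The objects in $(B_j\setminus U_j)\times\{i\}$ contribute at most $|B_j\setminus U_j|$.

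It remains to bound the contribution of $U_j\times\{i\}$. For an edge $uv$, let $f(u,i,v)$ be the probability that $\pi((u,i),\theta,v)\le c\rho$. This number does not depend on $j$. If $uv\in M_j$, then $\varphi(u,i)\le f(u,i,v)$.

For each $v$, the sum of $f(u,i,v)$ over all $i$ and all neighbours $u$ of $v$ is at most $c$, again because $\pi$ is a system. The matchings are edge-disjoint, so for at least one of the $mh$ pairs $(j,i)$,
$$\sum_{u\in U_j}\varphi(u,i)\le\frac{c|V|}{mh}.$$
For this pair, (7) and (8) give
$$L_P(\pi,\delta)-S_P(\delta/c)\ge\frac1{m|U|}\Bigl(g-\frac{c|V|}{mh}-\frac{c(2|U|+q)}\Lambda\Bigr)-3\eta.$$
By (6), this exceeds $\varepsilon$ for large $\Lambda$ and small $\eta$, chosen independently of $\pi$. Now apply Proposition 2. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Put $\pi^Q(x,\theta,y):=\min(1,r_y(x))$. This is a system, since $\sum_{x:r_y(x)\le t}r_y(x)\mu(x)\le t$.

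Let $R$ be a rule with errors at most $\delta/c$. With $x$ drawn from $\mu$, this means that
$$\mathbb E\bigl[r_y(x)\mathbf 1\{y\notin R\}\bigr]\le\delta_y/c\qquad\text{for all }y.\tag{9}$$
So for each $y$ the event $\{y\notin R,\ r_y(x)>\delta_y\}$ has probability at most $1/c$. Outside these $K$ events, the region of $\pi^Q$ is contained in $R$. Hence $L_Q(\pi^Q,\delta)\le S_Q(\delta/c)+K/c$, and Proposition 1 applies.

*Lower bound for $K\ge5$.* Put $k:=\lfloor(K-3)/2\rfloor\ge K/6$ and $s:=\lceil k/2\rceil$. Let $V:=\{1,\dots,k\}$, let $U$ consist of the $s$-element subsets of $V$, and join each subset to its elements.

Each $(s-1)$-element set $e\subseteq V$ gives an induced matching, which joins $e\cup\{v\}$ to $v$ for all $v\notin e$. These $h$ matchings partition the edges. Each has size $g:=k-s+1\ge k/2$, so $hg=|U|s$. With the $k$ sets $C_v:=\{u:v\in u\}$ we have $B_j=U_j$.

Take $m:=\lceil2ck/(|U|s)\rceil$. Then $ck/(mh)\le g/2$. Also $m\le4ck/(|U|s)$, because $c\ge2^K\ge|U|$. The right side of (6) is therefore at least
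$$\frac{g}{2m|U|}\ge\frac{gs}{8ck}\ge\frac{k}{32c}\ge\frac{K}{192c}.$$

*Lower bound for $K\in\{3,4\}$.* Let $m:=\lceil2c\rceil\le3c$, and let the objects be $1,\dots,m$ and $*$. Label 0 has probability $1-\eta$ and is uniform on $1,\dots,m$. For large $\Lambda$ and small $\rho$, put
$$P(i\mid1):=\rho\Lambda^i,\qquad P(i\mid2):=\rho\Lambda^{i+1},$$
with the remaining mass at $*$. A fourth label, if present, is concentrated at $*$ and has level $1/2$. For each $i$ consider the levels
$$\delta_0=c/m,\qquad\delta_1=\delta_2=2c\rho\Lambda^i.$$

The rule that outputs $\{0\}$ below $i$, $\{2\}$ at $i$, and $\mathbf Y$ elsewhere has errors at most $\delta/c$. So $1-S_P(\delta/c)\ge i/m-\eta$.

Now take any system. Its probabilities of excluding label 1 at the objects above $i$ sum to at most $2c/\Lambda$. The same bound holds for label 2 at the objects from $i$ upwards. To avoid uncertainty the system must exclude 1 or 2 at the objects above $i$, and 0 or 2 at $i$.

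The level of label 0 is the same for all $i$, and the probabilities of excluding it at $1,\dots,m$ sum to at most $c$. So for some $i$ it is excluded at $i$ with probability at most $1/2$. For this $i$,
$$1-L_P(\pi,\delta)\le\eta+\frac{i-1/2+4c/\Lambda}{m}.$$
For large $\Lambda$ and small $\eta$, the gap $L_P(\pi,\delta)-S_P(\delta/c)$ exceeds $1/(7c)>K/(200c)$. Apply Proposition 2. ∎

### A.7 Proof of Theorem 4(a)

For an integer $d\ge1$ put $a:=\lfloor d^{1/5}\rfloor$ and
$$U:=\{-a,\dots,a\}^d,\qquad V:=\{-2a,\dots,2a\}^d.$$
Choose the largest $d$ with $|V|+3\le K$. Then $d\to\infty$ and $d=O(\ln K/\ln\ln K)$. Moreover,
$$|V|\le2^d|U|,\qquad K\le3+(4a+5)^{d+1}\le e^{O(d)}|U|.$$

The squared norm takes at most $da^2+1$ values on $U$. So some sphere centred at the origin contains at least $|U|/(da^2+1)$ points of $U$. The number of integer vectors of squared norm at most $4d$ is at most
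$$e^{4d}\Bigl(\sum_{k\in\mathbb Z}e^{-k^2}\Bigr)^d\le(2e^4)^d.$$
A greedy choice on that sphere therefore gives a set $D\subseteq U$ of size $h\ge e^{-O(d)}|U|$ in which $\|s-s'\|^2>4d$ for all distinct $s,s'$.

Join $u\in U$ to $u+s\in V$ for every $s\in D$. Define edge-disjoint matchings by
$$M_s:=\{(u,u+s):u\in U_s\},\qquad U_s:=\{u\in U:|\langle u,s\rangle|\le d\}.$$

These matchings are induced. Indeed, suppose that $u+s=u'+s'$ with $u,u'\in U_s$ and $s'\in D\setminus\{s\}$. Since $\|s\|=\|s'\|$,
$$2d\ge\langle u'-u,s\rangle=\langle s-s',s\rangle=\tfrac12\|s-s'\|^2>2d,$$
which is impossible.

They also cover almost all of $U$. For $u$ uniform on $U$, the variable $\langle u,s\rangle$ has mean 0 and variance at most $da^4\le d^{9/5}$. Chebyshev's inequality gives $|U_s|\ge(1-d^{-1/5})|U|$.

By the estimates above, there is an absolute constant $C$ such that, for large $K$,
$$c_0:=K^{1-C/\ln\ln K}\le d^{-1/5}\,h|U|/|V|.$$
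Apply Lemma 1 with $q=0$, $g=(1-2d^{-1/5})|U|$ and $c=mc_0$. The right side of (6) is at least $(1-3d^{-1/5})/m$. So we may take $\eta_K:=4d^{-1/5}$. ∎

### A.8 Proof of Theorem 4(b)

In a bipartite graph, the *density* of a pair $(A,B)$ of vertex sets is the fraction of $A\times B$ that consists of edges. The pair is *$\eta$-regular* if its density changes by at most $\eta$ on passing to any $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\eta|A|$ and $|B'|\ge\eta|B|$. We use the regularity lemma [11] in the following bipartite form; see [12] for sides of unequal size.

> For every $\eta>0$ there is $J$ with the following property. The sides $X$ and $V$ of any finite bipartite graph can be partitioned into at most $J$ parts $X_i$ and at most $J$ parts $V_j$, so that the sum of $|X_i||V_j|$ over the pairs that are not $\eta$-regular is at most $\eta|X||V|$.

We may assume that $\gamma,\varepsilon<1$. Since $\varepsilon$ is arbitrary, by Proposition 1 it suffices to find, for every $Q$, a system with
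$$L_Q(\pi,\delta)\le S_Q\bigl(\delta/(\gamma K)\bigr)+3\varepsilon\qquad\text{for all }\delta\in(0,1)^{\mathbf Y}.\tag{10}$$
The probabilities of $Q$ are rational, so $\theta$ can split the objects into equally likely copies. We may therefore assume that $\mu$ is uniform on a finite set $X$.

Put
$$H:=\frac2{\gamma\varepsilon},\qquad\beta:=\frac1{4H},\qquad B:=\frac{\log_2(4H)}\beta.$$
Choose $\eta\in(0,\varepsilon]$ so small, and then $K$ so large, that with $J=J(\eta)$,
$$\frac4{\gamma K}\Bigl(\frac{3\eta BK}\beta+\eta BK+\frac{J(2H+1)}\eta\Bigr)\le\varepsilon.\tag{11}$$
These choices depend only on $\gamma$ and $\varepsilon$.

*Step 1: the form of the p-values.* For a label $y$ and $t\in\{1/2,1/4,\dots\}$, define the *window*
$$W_{y,t}:=\{x:t/2<r_y(x)\le Ht\}.$$
We shall choose sets $E_{y,t}\subseteq W_{y,t}$ with $\mu(E_{y,t})\le\beta$, and put
$$\pi(x,y):=\min\bigl(\{1,\,2r_y(x)\}\cup\{t:x\in E_{y,t}\}\bigr).$$
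Any such choice gives a system, because for $s<1$
$$Q\bigl(\pi(x,y)\le s\mid\text{label }y\bigr)\le\frac s2+\sum_{t\le s}Ht\beta\le\frac s2+2sH\beta=s.$$

*Step 2: the choice of $E_{y,t}$.* If $\mu(W_{y,t})\le\beta$, take $E_{y,t}:=W_{y,t}$. Let $V$ be the set of the remaining pairs $v=(y,t)$. Each object lies in at most $\log_2(4H)$ windows of a given label, so $|V|\le BK$.

Join $x\in X$ to $v\in V$ when $x\in W_v$, and apply the regularity lemma to this graph. Call a pair $(X_i,V_j)$ *good* if it is $\eta$-regular and has density at least $2\eta$. At most $3\eta|X||V|$ edges lie outside good pairs.

For $v\in V$, let $E'_v$ be the set of objects joined to $v$ by such edges. Call $v$ *exceptional* if $\mu(E'_v)>\beta$. There are at most $3\eta BK/\beta$ exceptional $v$. Put $E_v:=\emptyset$ for them, and $E_v:=E'_v$ for the others. The system is now defined, without reference to $\delta$.

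*Step 3: comparison with a rule.* Fix $\delta$ and a rule $R$ with errors at most $\delta/(\gamma K)$. Let $t_y$ be the power of $1/2$ with $t_y\le\delta_y<2t_y$. By (9) and Markov's inequality,
$$\mathbb P\bigl(y\notin R,\ r_y(x)>t_y/2\bigr)\le\frac4{\gamma K}\qquad\text{for each }y,\tag{12}$$
$$\mathbb P\Bigl(\sum_{y\notin R}r_y(x)/t_y>H\Bigr)\le\frac{2}{\gamma H}=\varepsilon.\tag{13}$$

Let $\mathcal E$ be the event that $|R|\le1$ and the sum in (13) is at most $H$. On $\mathcal E$ the object lies in at most $2H+1$ of the windows $W_{y,t_y}$. Indeed, each such window with $y\notin R$ contributes more than $1/2$ to the sum, and at most one label belongs to $R$.

Say that $y$ is *missed* if $y\notin R$ and $x\in W_{y,t_y}\setminus E_{y,t_y}$. On $\mathcal E$, every $y\notin R$ has $r_y(x)\le Ht_y$. If such a $y$ is not missed, then either $r_y(x)\le t_y/2$ or $x\in E_{y,t_y}$. In both cases $\pi(x,y)\le\delta_y$. So on $\mathcal E$ the region of $\pi$ is contained in $R$ unless some label is missed. Together with (13), this gives
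$$L_Q(\pi,\delta)\le\mathbb P(|R|>1)+\varepsilon+\mathbb P(\mathcal E,\ \text{some label is missed}).\tag{14}$$

*Step 4: misses are rare.* Only labels with $(y,t_y)\in V$ can be missed. Let $T\subseteq V$ be the set of these pairs. Call a part $V_j$ *thin* if
$$|T\cap V_j|<\eta|V_j|\quad\text{or}\quad|T\cap V_j|\le(2H+1)/\eta.$$
The thin parts contain at most $\eta BK+J(2H+1)/\eta$ elements of $T$. By (11) and (12), the probability of missing a label whose pair is exceptional or lies in a thin part is at most $\varepsilon$.

For any other miss, the edge between $x$ and $(y,t_y)$ lies in a good pair $(X_i,V_j)$ with $V_j$ not thin. Consider any $X_i$ that belongs to such a pair, and fix one such $V_j$. Let $A_i$ be the set of objects in $X_i$ that have at most $2H+1$ neighbours in $T$.

If $A_i$ is nonempty, the density of $(A_i,T\cap V_j)$ is at most $(2H+1)/|T\cap V_j|<\eta$. The density of $(X_i,V_j)$ is at least $2\eta$, and $|T\cap V_j|\ge\eta|V_j|$. Regularity therefore forces $|A_i|<\eta|X_i|$.

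On $\mathcal E$, a miss of this second kind requires $x$ to lie in one of the sets $A_i$. This has probability at most $\eta\le\varepsilon$. So the last term of (14) is at most $2\varepsilon$. Taking the infimum over $R$ proves (10). ∎
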